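# Minimizing Error Entropy Without Estimating It: Sharp PAC Bounds for Discrete Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss-entropy generalization bounds favor predictors whose errors have small Shannon entropy, but they do not say how many samples it takes to find one. We answer this question for regression over a finite class with arbitrary, unknown additive noise on $k$ symbols. Estimating a single error entropy takes order $k/\log k$ samples. We show that minimizing the plug-in entropy nevertheless succeeds with order $k^{2/3}$ samples. Whether this is optimal depends on the arithmetic of the alphabet. On an abelian group of order $k$ with least prime factor $r$, the sample complexity of reaching excess entropy $\varepsilon$ is

$$\Theta\!\left(\frac{k^{2/3}d^{1/3}}{r^{1/3}\varepsilon^{4/3}}+\frac{k^{4/7}d^{3/7}}{\varepsilon^{8/7}}\right).$$

Here $d=\log(M/\delta)$ for $M$ hypotheses and failure probability $\delta$, and the formula holds for $d\le k/\log^4k$ and $(d/k)^{1/12}\lesssim\varepsilon\lesssim1$. Thus the minimum error entropy criterion is minimax optimal on groups of even order. On groups of prime order, and on the integers, it is polynomially suboptimal and the true exponent is $4/7$.

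## 1 INTRODUCTION

The minimum error entropy (MEE) criterion selects the hypothesis $w$ whose prediction error $E^w=Y-f_w(X)$ has the least entropy (Principe, 2010). Dong et al. (2024) support this criterion with a generalization bound of order $\tilde O(\sqrt{H(E^w)/n})$ for discrete errors. They also argue that such entropies are practical to compute because the variables are one-dimensional.

Their MEE bound concerns a hypothesis fixed in advance, whereas MEE chooses its hypothesis by comparing entropies measured on the training set. If the error takes $k\gg n$ values, these measurements can be far from the truth. The plug-in entropy never exceeds $\log n$, and no estimator is uniformly accurate when $n\ll k/\log k$ (Jiao et al., 2015; Wu & Yang, 2016). This leads to a basic question: *must the error entropy be estimable before it can be minimized, and if not, how many samples does minimization take?*

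We study this question when the noise is additive and independent of the input, with no assumption on its distribution. Our results are the following.

- Plain MEE reaches excess entropy $\varepsilon$ with $O(k^{2/3}d^{1/3}\varepsilon^{-4/3})$ samples in the undersampled regime (Theorem 1). The exponent $2/3$ is exact for MEE on cyclic groups, whatever their order (Theorem 2).
- A different learner improves on MEE when the group has no small nontrivial subgroup (Theorem 3). On the integers it needs only order $k^{4/7}$ samples, fewer than it takes to test whether two distributions are equal.
- A lower bound matches this learner up to universal constants on every finite abelian group, jointly in alphabet size, class size, confidence and accuracy (Theorem 4). It also applies to improper learners that know the input distribution.

## 2 PRELIMINARIES

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $G$ is an abelian group of order $k\ge2$, and $r$ is the least prime factor of $k$.

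**Additive Noise Setting**
The learner is given predictors $f_w:\mathcal X\to G$, indexed by a set $\mathcal W$ of size $M\ge2$. It observes $n\ge3$ i.i.d. samples from

$$Y=f_{w^*}(X)+\xi,$$

where $w^*\in\mathcal W$ and $\xi\sim p$ is independent of $X$. The distributions of $X$ and $\xi$ are arbitrary and unknown. We fix $\delta\in(0,1/10]$ and put $d=\log(M/\delta)$.

**Excess Error Entropy**
Write $E^w=Y-f_w(X)=\xi+D^w$, where $D^w=f_{w^*}(X)-f_w(X)$. The excess error entropy is

$$\Delta(w)=H(E^w)-H(\xi)=I(X;E^w)\ge0.$$

It measures how much information about the input remains in the error. We define $\Delta(f)$ in the same way for an arbitrary predictor $f$. The sample complexity $n^*(\varepsilon)$ is the least $n$ for which some learner achieves $\Delta\le\varepsilon$ with probability at least $1-\delta$ on every such problem over $G$ with $M$ hypotheses.

**Minimum Error Entropy**
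Let $\hat H(E^w)$ be the entropy of the empirical distribution of the residuals $E^w_1,\dots,E^w_n$. MEE returns any $W\in\arg\min_w\hat H(E^w)$.

## 3 MAIN THEOREMS

We first analyze MEE itself and then turn to arbitrary learners. All proofs are in the appendix.

### 3.1 BOUNDS FOR MINIMUM ERROR ENTROPY

**Theorem 1.** *With probability at least $1-\delta$, every MEE solution satisfies*

$$\Delta(W)\le C\,\frac{\sqrt{k\tau}+\tau}{n},\qquad\text{where }\tau=\sqrt{d\min(n,k)}+d\log n.$$

*In particular, $\Delta(W)\le C(k^2d/n^3)^{1/4}$ whenever $d\log^2n\le n\le k$.*

For fixed $d$ and $k^{2/3}\ll n\ll k/\log k$, MEE is therefore uniformly consistent although its objective cannot be estimated. The reason is that the *expected* plug-in entropy is concave and symmetric in the distribution, so adding $D^w$ to $\xi$ can only increase it. The proof compares this increase with the random fluctuations and never needs the bias to be small.

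**Theorem 2.** *Let $k,n\to\infty$ with $n=o(k^{2/3})$. For all large $k$ there is a problem on $\mathbb Z_k$ with $M=2$ on which, with probability at least $1/3$, the MEE solution is unique and has $\Delta(W)\ge\frac12\log2$.*

### 3.2 MINIMAX BOUNDS

MEE looks only at which residuals coincide. A learner can also use the differences between unequal residuals. To quantify the benefit, define

$$\ell=\min\Big\{r,\sqrt{n/d}\Big\},\qquad\varepsilon_n=\Big(\frac{k^2d}{n^3\ell}\Big)^{1/4}.$$

**Theorem 3.** *Suppose that $d\log^2n\le n$ and $n\ell\le k$. There is a learner that returns $W\in\mathcal W$ with $\Delta(W)\le C\varepsilon_n$ with probability at least $1-\delta$.*

**Theorem 4.** *There are universal constants $c_0,c_1>0$ with the following property. Suppose that $d\log^2n\le n$, $n\ell\le c_0k$ and $\varepsilon_n\le1$. Then there are a class of size $M$ and an input distribution such that, for every learner, some $(w^*,p)$ makes its output $\hat f$ satisfy $\mathbb P(\Delta(\hat f)\ge c_1\varepsilon_n)>\delta$. The output need not belong to the class.*

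**Corollary 1.** *If $d\le k/\log^4k$ and $C(d/k)^{1/12}\le\varepsilon\le c$, then*

$$n^*(\varepsilon)\asymp\frac{k^{2/3}d^{1/3}}{r^{1/3}\varepsilon^{4/3}}+\frac{k^{4/7}d^{3/7}}{\varepsilon^{8/7}}.$$

*For ordinary integer regression, with labels and class predictions in $\{0,\dots,k-1\}$, the sample complexity in the same range is $\Theta(k^{4/7}d^{3/7}\varepsilon^{-8/7})$.*

Here is an informal account of the two exponents for fixed $d$ and $\varepsilon$. A wrong hypothesis destroys about $n^2/k$ coincidences among rare symbols. This signal can be hidden behind about $n$ clusters of mass $1/n$, provided each cluster is nearly invariant under the relevant shift. Clusters of size $\ell$ produce $n/\ell$ coincidences, with fluctuation $\sqrt{n/\ell}$.

Cosets of size two are exactly invariant, which gives the threshold $n^2/k\asymp n^{1/2}$. On the integers, shifting the clusters reveals information of order $n/\ell^2$, so hiding requires $\ell\gtrsim\sqrt n$. The threshold becomes $n^2/k\asymp n^{1/4}$, that is, $n\asymp k^{4/7}$.

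### 3.2.1 The Optimal Learner

If $\ell<4$, the learner runs MEE. Otherwise it sets $m=\lfloor n/4\rfloor$ and returns any hypothesis that survives the following two tests.

1. **Entropy test.** Reject $w$ if $n\hat H(E^w)>\min_{w'}n\hat H(E^{w'})+C_0\tau$, with $C_0$ from Lemma 5.
2. **Swap test.** For each $w'\ne w$, let $D=f_{w'}-f_w$, and for $i\le m$ put
$$R_i=E_i^w-D(X_i),\qquad R_i'=E_i^w-D(X_{m+i}).$$
Reject $w$ if for some $w'$,
$$\mathcal K_{w,w'}:=\prod_{i=1}^m\big(1+\beta_{w'}(R_i,R_i')\big)\ge e^{2d}.$$

The bet $\beta_{w'}:G^2\to[-\frac12,\frac12]$ is antisymmetric. It is built from the residuals of $w'$ on the remaining samples (Appendix D).

If $w=w^*$, then $(R_i,R_i')$ is exchangeable and every such bet is fair. If $w'=w^*$, then $R_i=\xi_i$, so it pays to bet on symbols already seen. The variance of that bet is what causes the $k^{2/3}$ barrier. We offset it with a second, smaller bet spread along an arithmetic progression of length about $\ell$, which divides the variance cost by $\ell$.

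## 4 COMPARISON OF RATES

The table gives the dependence on $k$ for fixed $M$, $\delta$ and small $\varepsilon$.

| Method | $\mathbb Z_k$, $k$ even | $\mathbb Z_k$, $k$ prime |
|---|---|---|
| Estimating each error entropy (Wu & Yang, 2016) | $\Theta(k/\log k)$ | $\Theta(k/\log k)$ |
| Closeness testing of $R$ against $R'$ (Chan et al., 2014) | $\tilde O(k^{2/3})$ | $\tilde O(k^{2/3})$ |
| MEE (Theorems 1 and 2) | $\Theta(k^{2/3})$ | $\Theta(k^{2/3})$ |
| Best learner (Theorems 3 and 4) | $\Theta(k^{2/3})$ | $\Theta(k^{4/7})$ |

The second row is the strongest baseline that we can derive from earlier work. The variables $R$ and $R'$ have the same law when $w=w^*$. When $w'=w^*$, their entropies differ by at least $\Delta(w)$.

## 5 RELATED WORKS

Existing theory for the **minimum error entropy** criterion mostly treats noise with a density. Hu et al. (2013) and Fan et al. (2016) analyze kernel versions of quadratic Rényi entropy. The latter prove entropy consistency and show that the regression function is a minimizer under independent noise. Kengne & Wade (2026) obtain rates for Shannon entropy when the noise density is known. Our discrete formulation follows Dong et al. (2024). **Discrete additive noise models** on integers and cyclic groups were studied for causal inference by Peters et al. (2011), and Budhathoki & Vreeken (2018) fit them by minimizing residual entropy.

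The closest technical work is in **distribution testing**. The rate $k^{2/3}\log^{1/3}(1/\delta)\varepsilon^{-4/3}$ is known for closeness testing in total variation (Chan et al., 2014; Diakonikolas et al., 2021). Canonne et al. (2026) show that testing equality against an entropy gap is polynomially cheaper than estimating entropy. Our lower bound adapts the heavy/light constructions of this literature, particularly Diakonikolas & Kane (2016), by replacing heavy symbols with nearly invariant clusters. To our knowledge, the sublinear guarantee for MEE, the dependence on $r$ and the exponent $4/7$ are new.

We also use several known **proof techniques**. Betting on swapped pairs comes from Podkopaev et al. (2023) and Saha & Ramdas (2024). Viewing the expected plug-in entropy as a Bernstein polynomial appears in Paninski (2003). Lemma 3 adapts the negative-association argument of Agrawal (2022) to $n<k$.

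## 6 CONCLUSION

Under additive noise, error entropy can be minimized with polynomially fewer samples than estimating it requires. The exact cost depends on the alphabet only through its order and its least prime factor. Our matching bounds require a finite, well-specified class and $n\ell\lesssim k$. We do not determine the minimax rate at higher accuracy.

# Appendix

## A PREREQUISITE DEFINITIONS AND LEMMAS

Let $\phi(x)=x\log x$, with Bregman divergence

$$b(x,y)=x\log\frac xy-x+y=(x-y)^2\int_0^1\frac{(1-s)\,ds}{(1-s)y+sx}.\tag{1}$$

Write $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, so that $h^2\le\mathrm{KL}\le\chi^2$. We use two standard facts.

- If $N$ is binomial with mean $\lambda$, the Chernoff bound gives $\mathbb P(b(N,\lambda)\ge t)\le2e^{-t}$.
- Multinomial counts satisfy $\mathbb E\prod_xF_x(N_x)\le\prod_x\mathbb EF_x(N_x)$ whenever the $F_x\ge0$ are all nondecreasing or all nonincreasing (Joag-Dev & Proschan, 1983).

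**Definition 1.** Fix $w$ and let $\nu$ be the law of $D^w$. Put $\lambda=np$ and $\mu=\lambda*\nu$. Integrals below are with respect to the measure $\mathsf m$ that gives each triple $(y,a,a')\in G^3$ weight $\nu(a)\nu(a')$. Its total mass is $k$. On this space, write

$$u=\lambda_{y-a},\qquad u'=\lambda_{y-a'},\qquad\mu=\mu_y,\qquad\omega=1+\log_+(u/\mu),$$

with $\omega=1$ if $\mu=0$. For fixed $y$, the variables $u,u'$ are i.i.d. with mean $\mu_y$. Hence $n\Delta(w)=\int b(u,\mu)$. Define the smoothed gap

$$J=J_w=\int b(u+1,\mu+1),$$

and let $\mathcal S=\{\mu<1,\ u\le4,\ u'\le4\}$.

**Lemma 1.** *We have $\int\omega^{16}\le Ck$, $\int_{\mathcal S}(u-u')^2\le40J$, and*

$$n\Delta(w)\le C\big(J+J^{3/4}k^{1/4}\big)+\int_{\mathcal S}\omega\,|u-u'|.$$

*Proof.* The first claim follows from $\omega^{16}\le C(1+u/\mu)$. On $\mathcal S$, (1) gives $(u-\mu)^2\le10\,b(u+1,\mu+1)$, and likewise for $u'$. This gives the second claim. For the third, split $\int b(u,\mu)$ into three regions.

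*Region $\mu\ge1$.* The integrand in (1) is nonincreasing in $s$, so $[0,\frac12]$ carries at least half of the integral. On that interval the denominator is at least $\frac12$, so adding $1$ at most triples it. Thus $b(u,\mu)\le6\,b(u+1,\mu+1)$.

*Region $\mu<1$, $u>4$.* Here $b(u+1,\mu+1)\ge b(u+1,2)\ge cu\log u$. For $y$ with $\mu_y<1$, let $\theta_y=\mathbb E[u\mathbf 1_{u>4}\mid y]\le\mu_y$. Then $\sum_y\theta_y\le CJ$. Since $b(u,\mu)\le u\log u+u\log(1/\mu)$, this region contributes at most

$$CJ+\sum_y\theta_y\log\frac1{\theta_y}\le CJ+4\sum_y\theta_y^{3/4}\le CJ+CJ^{3/4}k^{1/4}.$$

*Region $\mu<1$, $u\le4$.* Here $b(u,\mu)\le\omega|u-\mu|\le\mathbb E_{u'}\,\omega|u-u'|$. Since $\mathbb E[\omega\mid y]\le2$ and $u'$ is independent of $u$ given $y$, the part with $u'>4$ contributes at most $2\sum_y\theta_y$. What remains is the integral over $\mathcal S$. ∎

## B PROOF OF THEOREM 1

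### B.1 DECOMPOSITION OF THE EMPIRICAL ENTROPY GAP

Let $N_x$ and $N'_x$ be the sample counts of $\xi$ and $E^w$. Use the identity $\phi(N)=b(N,\lambda+1)+N\log(\lambda+1)+N-\lambda-1$ to write

$$n\hat H(E^w)-n\hat H(\xi)=\sum_x\phi(N_x)-\sum_x\phi(N_x')=B-B'+\sum_{i=1}^nV_i,\tag{2}$$

where

$$B=\sum_xb(N_x,\lambda_x+1),\qquad B'=\sum_xb(N'_x,\mu_x+1),\qquad V_i=\log\frac{\lambda_{\xi_i}+1}{\mu_{E_i^w}+1}.$$

**Lemma 2.** *The expectation of (2) is at least $J/2$.*

*Proof.* Let $\psi(t)=\mathbb E\,\phi(\mathrm{Bin}(n,t/n))$ for $t\in[0,n]$. With $N\sim\mathrm{Bin}(n-2,t/n)$,

$$\psi''(t)=\frac{n-1}n\,\mathbb E\big[\phi(N+2)-2\phi(N+1)+\phi(N)\big]\ge\frac12\,\mathbb E\frac1{N+1}\ge\frac1{2(t+1)}.$$

Both inequalities use Jensen's inequality, the first because the second difference equals $\int_0^1\!\int_0^1(N+s+s')^{-1}ds\,ds'$. So $\psi(t)-\frac12\phi(t+1)$ is convex. The expectation of (2) is therefore

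$$\int\big(\psi(u)-\psi(\mu)\big)\ge\frac12\int\big(\phi(u+1)-\phi(\mu+1)\big)=\frac J2.\qquad∎$$

### B.2 BOUNDING EACH TERM IN THE DECOMPOSITION

**Lemma 3.** *For $t>0$, with probability at least $1-4e^{-t}$, we have $|B-\mathbb EB|\le C\big(\sqrt{t\min(n,k)}+t\big)$. The same holds for $B'$.*

*Proof.* Split $j\mapsto b(j,\lambda_x+1)$ at its zero into a nondecreasing part $b_x^+$ and a nonincreasing part $b_x^-$, both nonnegative. Fix a sign. Set $U_x=b_x^\pm(N_x)$ if $\lambda_x\ge1$, and $U_x=b_x^\pm(N_x)-b_x^\pm(0)$ otherwise. We claim that

$$\mathbb E\big[e^{|U_x|/2}-1\big]\le C\min(1,\lambda_x).$$

For $\lambda_x\ge1$, this follows from $b(j,\lambda_x+1)\le b(j,\lambda_x)+1$ and the Chernoff bound. For $\lambda_x<1$ and $j\ge1$, we have $\mathbb P(N_x=j)\le\lambda_x/j!$ and $b(j,\lambda_x+1)\le b(j,1)+1\le1+\log j!$. Also $b_x^\pm(0)\le2$. So the expectation is at most $e\lambda_x\sum_j(j!)^{-1/2}$, proving the claim.

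For $|s|\le\frac12$ it follows that

$$\log\mathbb Ee^{s(U_x-\mathbb EU_x)}\le\mathbb E\big[e^{sU_x}-1-sU_x\big]\le4s^2\,\mathbb E\big[e^{|U_x|/2}-1\big]\le Cs^2\min(1,\lambda_x).$$

By negative association, the log moment generating function of the centered sum is at most $Cs^2\min(n,k)$. Apply Markov's inequality to both tails and both signs. ∎

**Lemma 4.** *Let $q=\log(n+1)$. With probability at least $1-e^{-t}$,*

$$\sum_i(V_i-\mathbb EV_i)\ge-J/4-(4+2q)t.$$

*Proof.* Let $\rho(v)=e^{-v}-1+v$ and $s=1/(4+2q)$. For $v\le0$, the power series gives $\rho(sv)\le s^2\rho(v)$. For $v\ge0$, we have $v^2/(2+v)\le\rho(v)\le v^2/2$. Hence for all $v\le q$,

$$\rho(sv)\le s^2(1+q/2)\rho(v)=s\rho(v)/4.$$

Now $V_i\le q$, and

$$n\,\mathbb E\rho(V_1)=\int u\,\rho\Big(\log\frac{u+1}{\mu+1}\Big)\le\int(u+1)\,\rho\Big(\log\frac{u+1}{\mu+1}\Big)=J.$$

Thus $\log\mathbb Ee^{-s\sum_i(V_i-\mathbb EV_i)}\le n\,\mathbb E\rho(sV_1)\le sJ/4$. Markov's inequality finishes the proof. ∎

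### B.3 COMPLETING THE PROOF

**Lemma 5.** *There is a universal $C_0$ such that, with probability at least $1-\delta/2$, all $w\in\mathcal W$ satisfy*

$$n\hat H(E^w)-n\hat H(\xi)\ge J_w/4-C_0\tau.$$

*Proof.* Apply Lemmas 2–4 to (2) with $t=2d$. The total failure probability is at most $9Me^{-2d}=9\delta^2/M\le\delta/2$. ∎

*Proof of Theorem 1.* On this event, every MEE solution has $J\le4C_0\tau$. Lemma 1 and Cauchy–Schwarz give $\int_{\mathcal S}\omega|u-u'|\le C\sqrt{kJ}$. Since $J^{3/4}k^{1/4}\le J+\sqrt{kJ}$, we obtain $n\Delta(W)\le C(\tau+\sqrt{k\tau})$. If $d\log^2n\le n\le k$, then $\tau\le2\sqrt{nd}\le2k$, which gives the second claim. ∎

## C PROOF OF THEOREM 2

Let $X$ be uniform on $\{\pm1\}$, with $f_0=0$, $f_1(x)=-x$ and $w^*=0$. Then $E^1=\xi+X$. Let $p$ be the equal mixture of the uniform distributions on

$$G_1=\{1,\dots,10n\}\qquad\text{and}\qquad G_2=4\mathbb Z\cap[k/2,k-2].$$

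For large $k$, the mixture component can be read from $\xi$ and also from $E^1$. Adding $X$ raises the entropy of the second component by $\log2$ and does not lower that of the first. So $\Delta(1)\ge\frac12\log2$.

Write $n\hat H(\xi)-n\hat H(E^1)=\sum_x(\phi(N_x')-\phi(N_x))=Z_1+Z_2$, according to the component. We have $Z_2\ge-\sum_{x\in G_2}N_x(N_x-1)$, and this sum has mean $O(n^2/k)=o(\sqrt n)$. Hence $\mathbb P(Z_2\le-t_n)\to0$ for some $t_n=o(\sqrt n)$.

Let $Z_1'$ be the version of $Z_1$ with addition modulo $10n$. The two agree unless some $\xi_i\in\{1,10n\}$, which has probability at most $1/10$. On the cycle the pair $(\xi,\xi+X)$ is exchangeable, so $Z_1'$ is symmetric about zero.

Call a site $x$ of the cycle *isolated* if $N_x=2$ and $N_{x\pm1}=N_{x\pm2}=0$. The expected number of isolated sites is $\Omega(n)$, and changing one sample changes this number by at most $10$. By McDiarmid's inequality there are at least $cn$ of them with probability tending to one.

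The two samples at an isolated site contribute $2\log2$ to $\sum_x\phi(N'_x)$ if their signs agree, and zero otherwise. Condition on the noise and on all other signs. Then $Z_1'$ is a constant plus $2\log2$ times a $\mathrm{Bin}(N,\frac12)$ variable, where $N$ is the number of isolated sites. Its atoms have mass $O(N^{-1/2})$, so $\mathbb P(|Z_1'|\le t_n)\to0$. Therefore

$$\mathbb P(Z_1+Z_2>0)\ge\tfrac12-\tfrac1{10}-o(1).$$

On this event MEE selects $w=1$. ∎

## D PROOF OF THEOREM 3

The assumptions give $\ell\ge1$ and $d\le n\le k$. If $\ell<4$, Theorem 1 suffices, so assume $\ell\ge4$. Then $k$ is odd and $n\ge16d$.

The learner draws $N\sim\mathrm{Poi}(m)$ and uses the $N$ samples following the first $2m$ as a *pilot*. It aborts if $N>2m$, which has probability at most $e^{-m/3}\le\delta/3$. We analyze the procedure with an unlimited pilot supply and add this probability at the end. For $w'=w^*$, the pilot residual counts are then independent Poisson variables with means $\kappa_x=mp_x$.

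### D.1 BETTING ON ONE PROGRESSION

For an antisymmetric function $\beta$ on the edges of a graph with vertices in $G$, define its *gain*

$$\mathcal G(\beta)=\sum_{\{x,x'\}}\Big[\beta(x,x')(\kappa_x-\kappa_{x'})-2\beta(x,x')^2(\kappa_x+\kappa_{x'})\Big].$$

This is concave in $\beta$.

Let $I$ be a path with at least $t\ge2$ vertices, and let $0<\eta\le(128t)^{-1/2}$. For $z\in I$, define the following objects.

- The *star* $s_z$ is given by $s_z(z,x)=1=-s_z(x,z)$ for each neighbor $x$ of $z$, and is zero on other edges.
- The measure $\zeta_z=\sum_{x\sim z}(\mathbf 1_z+\mathbf 1_x)$ has total mass at most $4$.
- The *flow* $\varphi_z$ is the antisymmetric function satisfying $\sum_{x'\sim x}\varphi_z(x,x')=\zeta_z(x)-\zeta_z(I)/|I|$ for all $x\in I$. It is given by partial sums along the path, so $|\varphi_z|\le4$.

If exactly one pilot residual falls in $I$, at $z$, set

$$\beta_I=\eta s_z+4\eta^2\varphi_z.$$

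Otherwise set $\beta_I=0$. Since $\eta\le\frac1{16}$, we have $|\beta_I|\le\frac18$. Finally, let $\mathcal E(I)=\sum_{\{x,x'\}}(\kappa_x-\kappa_{x'})^2$, summed over the edges of $I$.

**Lemma 6.** *For the pilot residuals of $w^*$,*

$$\log\mathbb E\,e^{-\mathcal G(\beta_I)}\le C\frac{\eta^2\kappa(I)}t-\frac\eta6\,\mathcal E(I)\,\mathbf 1\{\kappa(I)\le1\}.$$

*Proof.* Let $\mathsf L(z)=\sum_{x\sim z}(\kappa_z-\kappa_x)$. When the bet is placed at $z$, the linear part of the gain is

$$\eta\,\mathsf L(z)+4\eta^2\Big(\langle\zeta_z,\kappa\rangle-\frac{\zeta_z(I)\kappa(I)}{|I|}\Big).$$

Since $2\beta_I^2\le4\eta^2s_z^2+64\eta^4\varphi_z^2$, the quadratic cost is at most $4\eta^2\langle\zeta_z,\kappa\rangle+2048\eta^4\kappa(I)$. The terms in $\langle\zeta_z,\kappa\rangle$ cancel, leaving

$$\mathcal G(\beta_I)\ge\eta\,\mathsf L(z)-32\eta^2\kappa(I)/t.$$

The bet is placed at $z$ with probability $\kappa_ze^{-\kappa(I)}$. Consequently,

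$$\log\mathbb Ee^{-\mathcal G(\beta_I)}\le\frac{32\eta^2\kappa(I)}t+e^{-\kappa(I)}\sum_z\kappa_z\big(e^{-\eta\mathsf L(z)}-1\big).\tag{3}$$

Note that $-\mathsf L(z)\le\kappa(I)$, $\sum_z\kappa_z\mathsf L(z)=\mathcal E(I)$ and $\sum_z\mathsf L(z)^2\le4\mathcal E(I)$.

If $\eta\kappa(I)\le\frac18$, use $e^v-1\le v+v^2$ for $v\le1$. The sum in (3) is then at most

$$-\eta\mathcal E(I)+4\eta^2\kappa(I)\mathcal E(I)\le-\eta\mathcal E(I)/2.$$

This proves the claim in this case, which includes $\kappa(I)\le1$, because $1/(2e)\ge1/6$.

If $\eta\kappa(I)>\frac18$, the last term of (3) is at most

$$\kappa(I)e^{-(1-\eta)\kappa(I)}\le\kappa(I)e^{-1/(16\eta)}\le C\eta^4\kappa(I)\le C\eta^2\kappa(I)/t.\qquad∎$$

### D.2 COMBINING DIRECTIONS AND SCALES

Let $g$ range over one representative of each pair $\{g,-g\}$ of nonzero elements. The edges $\{x,x+g\}$ form a graph $C_g$, which is a disjoint union of cycles of length at least $r\ge\ell$. Every pair of distinct elements is an edge of exactly one $C_g$.

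Let $s=\lfloor\log_2\ell\rfloor$. For $0\le i<s$, put

$$t_i=2^{s-i},\qquad\eta_i=\sqrt{\frac{d\,t_i}{128n}},\qquad a_i=\frac{2^{-i/4}}{\sum_{j<s}2^{-j/4}}\ge\frac{2^{-i/4}}7.$$

Since $t_i\le\sqrt{n/d}$, we have $\eta_i\le(128t_i)^{-1/2}$.

Cut the cycles of $C_g$ into paths with between $t_i$ and $2t_i$ vertices. Call this partition $\Pi_{g,i,1}$, and let $\Pi_{g,i,2}$ be its translate by $g$. No two cut edges are adjacent, so every edge lies inside a path of at least one of the two partitions.

Let $\beta_{g,i,j}=\sum_{I\in\Pi_{g,i,j}}\beta_I$, using the parameters $(t_i,\eta_i)$ and the pilot residuals of $w'$. The bet $\beta_{w'}$ of Section 3.2.1 is zero on the diagonal, and on the edges of $C_g$ it is

$$\beta_{w'}=\sum_{i<s}\frac{a_i}2\big(\beta_{g,i,1}+\beta_{g,i,2}\big).$$

Now fix $w$. Let $\pi$ be the law of the difference of two independent copies of $D^w$. It is symmetric, so the sum of $\pi(g)$ over our representatives is at most $\frac12$. Define the deterministic quantities

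$$\mathcal E_{g,i,j}=\sum_{I\in\Pi_{g,i,j}:\ \kappa(I)\le1}\mathcal E(I),\qquad\Phi_w=\sum_{g,i,j}\frac{\pi(g)a_i}2\cdot\frac{\eta_i}6\,\mathcal E_{g,i,j}.$$

**Lemma 7.** *With probability at least $1-\delta/10$, the swap test retains $w^*$, and every retained $w$ has $\Phi_w\le Cd$.*

*Proof.* If $w=w^*$, the pairs $(R_i,R_i')$ are exchangeable, mutually independent and independent of the pilot. Thus $\mathbb E\mathcal K_{w^*,w'}=1$. So $w^*$ is rejected with probability at most $Me^{-2d}\le\delta/20$.

Next take $w\ne w^*$ and $w'=w^*$. Then $R_i=\xi_i$, and $R_i'-R_i\sim\pi$ is independent of $\xi_i$. Write $\beta=\beta_{w^*}$. By antisymmetry and then concavity,

$$\Gamma:=m\,\mathbb E\big[(\beta-2\beta^2)(R_1,R_1')\mid\text{pilot}\big]=\sum_g\pi(g)\,\mathcal G(\beta|_{C_g})\ge\sum_{g,i,j}\frac{\pi(g)a_i}2\,\mathcal G(\beta_{g,i,j}).$$

Bets on different paths of one partition are independent. Since $\eta_i^2m/t_i\le d$, Lemma 6 gives

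$$\mathbb E\exp\Big(\frac{\eta_i}6\mathcal E_{g,i,j}-\mathcal G(\beta_{g,i,j})\Big)\le e^{C_1d}$$

for a universal $C_1>0$. The weights $\pi(g)a_i/2$ sum to at most one. Convexity of the exponential therefore yields $\mathbb Ee^{\Phi_w-\Gamma}\le e^{C_1d}$.

Finally, $(1+v)^{-1}\le1-v+2v^2$ for $|v|\le\frac12$, so

$$\mathbb E\,\mathcal K_{w,w^*}^{-1}\le\mathbb Ee^{-\Gamma}\le e^{C_1d-\Phi_w}.$$

By Markov's inequality, a hypothesis with $\Phi_w\ge(C_1+4)d$ survives with probability at most $e^{-2d}$. Take a union bound, noting that $\Phi_{w^*}=0$. ∎

### D.3 COMPLETING THE PROOF

With probability at least $1-\delta$, the learner does not abort and the events of Lemmas 5 and 7 hold. Then $w^*$ survives both tests, and every survivor $w$ satisfies

$$J\le8C_0\tau\le C\sqrt{nd},\qquad\Phi_w\le Cd.$$

We apply Lemma 1, noting that $n\varepsilon_n=\sqrt k\,(nd/\ell)^{1/4}$. Since $d\le n\le k/\ell$,

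$$J+J^{3/4}k^{1/4}\le C(nd)^{3/8}k^{1/4}\le C(n^2dk)^{1/4}\le Cn\varepsilon_n.$$

It remains to bound $\int_{\mathcal S}\omega|u-u'|$. Triples with $a=a'$ contribute nothing. Associate every other triple with the edge $\{y-a,y-a'\}$. Each edge of $C_g$ receives mass $2\pi(g)$.

Call an edge *$i$-light* if it lies inside a path $I$ with $\kappa(I)\le1$ in one of its two partitions at scale $i$. For $i<s$, let $\mathcal Q_i$ consist of the triples in $\mathcal S$ whose edge is $i$-light but not $i'$-light for any $i'<i$. Let $\mathcal Q_s$ contain those whose edge is never light.

Each partition has at most $m$ paths with $\kappa(I)>1$. So at most $4mt_i\le k2^{-i}$ edges of $C_g$ fail to be $i$-light. Hence $\mathsf m(\mathcal Q_i)\le2k2^{-i}$ for all $i\le s$. By Hölder's inequality,

$$\int_{\mathcal Q_i}\omega^2\le\Big(\int\omega^{16}\Big)^{1/8}\mathsf m(\mathcal Q_i)^{7/8}\le Ck\,2^{-7i/8}.$$

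Recall that $\lambda=(n/m)\kappa$ with $n/m\le5$. For $i<s$, the definition of $\Phi_w$ gives

$$\int_{\mathcal Q_i}(u-u')^2\le\frac{C\Phi_w}{a_i\eta_i}\le C\,2^{3i/4}\sqrt{nd/\ell}.$$

The final bound also holds for $i=s$, since that integral is at most $40J\le C\sqrt{nd}$ and $2^s>\ell/2$. Cauchy–Schwarz now gives

$$\int_{\mathcal S}\omega|u-u'|\le C\sqrt k\,(nd/\ell)^{1/4}\sum_{i\ge0}2^{-i/16}\le Cn\varepsilon_n.$$

By Lemma 1, $\Delta(w)\le C\varepsilon_n$. ∎

## E PROOF OF THEOREM 4

We choose universal constants in this order: $C_2\ge4$ large, then $c_2\le\frac12$ small, then $c_0$ small. Put $\epsilon=c_2\varepsilon_n$.

The assumption $\varepsilon_n\le1$ gives $k\le n^2$. Together with $n\le c_0k$, this gives $n\ge1/c_0$. So $n$ may be assumed to exceed any universal constant.

### E.1 CONSTRUCTION OF THE HARD INSTANCES

Let $g\in G$ have order $r$. Take $X$ uniform on $\{0,1\}^M$ and $f_w(X)=X_wg$. Set

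$$L=\min\big\{r,\lceil C_2\sqrt{n/d}\rceil\big\}\le2C_2\ell.$$

We form $K$ disjoint blocks of the form $\{x,x+g,\dots,x+(L-1)g\}$. Each carries a probability vector $v$.

- If $L=r$, the blocks are the cosets of $\langle g\rangle$ and $v$ is uniform.
- If $L<r$, take $\lfloor r/L\rfloor$ blocks in each coset, and let $v(t)\propto\min(t,L-1-t)^2$ for $0\le t<L$.

In both cases $K\ge k/(2L)$, and adding $g$ to a point in the support of $v$ stays inside the block. We may therefore identify each block with $\mathbb Z_L$ and $g$ with $1$. With $\nabla$ denoting the cyclic difference operator,

$$\|v\|_\infty\le\frac CL,\qquad\|\nabla\sqrt v\|_2^2\le\frac C{L^2}\mathbf 1\{L<r\}.\tag{4}$$

Let $\alpha=8n/K$, which is at most $\frac12$ for small $c_0$. Let $\theta=\epsilon\alpha\le\frac14$. Draw an intensity $\Lambda$ on $G$, zero outside the blocks and independent across blocks, as follows.

- With probability $\alpha$, the block is *heavy* and $\Lambda=v$.
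- Otherwise it is *light* and $\Lambda(z)=2\theta v(z)\sigma_z$. The $\sigma_z$ are independent bits with
$$\mathbb P(\sigma_z=1)=\frac{e^{2\theta v(z)}}{1+e^{2\theta v(z)}}\in\Big[\frac12,\frac23\Big].$$

Draw noise points from a Poisson process with intensity $\Lambda$. Give each point $z$ an independent input $X$ and report $(X,z+X_wg)$. Let $P_w$ be the law of the reported points, averaged over $\Lambda$.

Let $Q$ be obtained from $P_w$ by replacing all inputs with fresh ones. It does not depend on $w$. Both laws are products of $K$ identical block laws, which we call $P_w^\circ$ and $Q^\circ$.

### E.2 PROPERTIES OF THE CONSTRUCTION

**Lemma 8.** $K\chi^2(P_w^\circ\|Q^\circ)\le d/2000$.

*Proof.* List the noise points of a block in random order. The list equals $z\in\mathbb Z_L^j$ with probability $F_j(z)/j!$, where

$$F_j(z)=\mathbb E\Big[e^{-\Lambda(\text{block})}\prod_i\Lambda(z_i)\Big]=\Big(\frac\alpha e+(1-\alpha)\gamma\,\theta^j2^{j-\#z}\Big)\prod_iv(z_i).$$

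Here $\#z$ is the number of distinct entries and $\gamma=\prod_x2/(1+e^{2\theta v(x)})\le1$. The bias of $\sigma$ was chosen to cancel the exponential factor.

Let $x$ be uniform on $\{0,1\}^j$, representing the $w$-th input bits, and put $\bar F_j(y)=\mathbb E_xF_j(y-x)$. The other input bits have the same law under $P_w^\circ$ and $Q^\circ$, independently of the rest. So

$$\chi^2=\sum_{j\ge1}\frac1{j!}\sum_y\frac{\mathrm{Var}_xF_j(y-x)}{\bar F_j(y)}.$$

Since $F_j(y-x)\le2^j\bar F_j(y)$, we have $\mathrm{Var}_xF_j\le4\cdot2^j\bar F_j\,\mathrm{Var}_x\sqrt{F_j}$. The Efron–Stein inequality and the symmetry of $F_j$ then give

$$\chi^2\le\sum_{j\ge1}\frac{j2^j}{j!}\big\|\nabla_1\sqrt{F_j}\big\|_2^2,\tag{5}$$

where $\nabla_1$ acts on the first coordinate.

Let $A_j=\alpha/e+(1-\alpha)\gamma\theta^j\in[\alpha/e,2\alpha]$, and write $\sqrt{F_j}=\sqrt{A_j}\prod_i\sqrt{v(z_i)}+\Xi_j$. The remainder vanishes unless two entries coincide, and

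$$0\le\Xi_j\le\frac{(2\theta)^j}{2\sqrt{A_j}}\prod_i\sqrt{v(z_i)}.$$

Therefore $\|\Xi_j\|_2^2\le C\binom j2(2\theta)^{2j}/(\alpha L)$. Also,

$$\|\nabla_1\sqrt{F_j}\|_2^2\le2A_j\|\nabla\sqrt v\|_2^2+8\|\Xi_j\|_2^2.$$

Substitute into (5), using $2\theta\le1$ and (4):

$$K\chi^2\le CK\Big(\alpha\|\nabla\sqrt v\|_2^2+\frac{\theta^4}{\alpha L}\Big)\le C\Big(\frac d{C_2^2}+\frac{\epsilon^4n^3L}{k^2}\Big)\le Cd\big(C_2^{-2}+c_2^4C_2\big).$$

Choose $C_2$ and then $c_2$ to make this at most $d/2000$. ∎

**Lemma 9.** *With probability greater than $1-\delta$, the process has at least $n$ points, and $p=\Lambda/\Lambda(G)$ satisfies $h^2(p,p(\cdot+a))\ge\epsilon/72$ for every $a\ne0$.*

*Proof.* The number of heavy blocks is binomial with mean $8n$. Except with probability $2e^{-cn}$, it lies in $[4n,16n]$. In that case $4n\le\Lambda(G)\le16n+2\theta K\le24n$, and the process has at least $n$ points except with probability $e^{-cn}$.

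For $a\ne0$, let $S_a$ be the total intensity of points $z$ in light blocks with $\Lambda(z+a)=0$. A given block point $z$ contributes $2\theta v(z)$ with probability at least $\frac12\cdot\frac12\cdot\frac16$. So $\mathbb ES_a\ge\theta K/12$.

Changing one block affects at most $2L$ terms, each at most $C\theta/L$. By McDiarmid's inequality, $S_a\ge\theta K/24=\epsilon n/3$ except with probability $e^{-cK}\le e^{-cn}$. On these events,

$$h^2(p,p(\cdot+a))\ge S_a/\Lambda(G)\ge\epsilon/72.$$

The total failure probability is at most $(n^2+3)e^{-cn}$. For large $n$, this is less than $e^{-n/\log^2n}\le e^{-d}\le\delta$. ∎

### E.3 COMPLETING THE PROOF

For a predictor $f$, let $D,D'$ be independent copies of $f_w(X)-f(X)$, and put $\varrho_w(f)=\mathbb P(D\ne D')$. Suppose that $w^*=w$ and that $p$ is as in Lemma 9. With $p_a=p(\cdot-a)$ and $\bar p=\mathbb Ep_D$,

$$\Delta(f)=\mathbb E\,\mathrm{KL}(p_D\|\bar p)\ge\mathbb E\,h^2(p_D,\bar p)\ge\tfrac14\mathbb E\,h^2(p_D,p_{D'})\ge\frac{\epsilon\,\varrho_w(f)}{288}.$$

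For $w\ne w'$ and independent inputs $X,X'$,

$$\varrho_w(f)+\varrho_{w'}(f)\ge\mathbb P\big((X_w-X_{w'}-X'_w+X'_{w'})g\ne0\big)\ge\tfrac12.$$

So at most one $w$ has $\varrho_w(f)<\frac14$.

Suppose that some learner achieves $\Delta<\epsilon/1152$ with probability at least $1-\delta$ for every $(w^*,p)$. Run it on $n$ randomly chosen points of the process. Given $\Lambda$ and the number of points, these are i.i.d. samples with noise law $p$. Return the $w$ with $\varrho_w(\hat f)<\frac14$, if there is one. By Lemma 9, this identifies $w$ from $P_w$ with error less than $2\delta$, for every $w$. We show that this is impossible.

*Case $\log(1/\delta)\ge d/10$.* Lemma 8 and the triangle inequality give $h^2(P_1^\circ,P_2^\circ)\le d/(500K)\le1$. The Hellinger affinity of $P_1$ and $P_2$ is thus $(1-h^2/2)^K\ge e^{-d/500}$. By Le Cam's inequality, every test between them has average error at least

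$$\tfrac14e^{-d/250}\ge\tfrac14\delta^{1/25}\ge2\delta,$$

where the last step uses $\delta\le1/10$.

*Case $\log(1/\delta)<d/10$.* Now $\log M>0.9d>9\log10$. Lemma 8 gives $\mathrm{KL}(P_w\|Q)\le d/2000$ for all $w$. By Fano's inequality, the average error is at least

$$1-\frac{d/2000+\log2}{\log M}\ge\frac12>2\delta.$$

Both cases give a contradiction. The theorem follows with $c_1=c_2/1152$. ∎

## F PROOF OF COROLLARY 1

Solving $\varepsilon_n=\varepsilon$ for $n$ gives the larger of the two terms in the corollary. We check the hypotheses of Theorems 3 and 4 for $n$ within a constant factor of this solution, where $\varepsilon_n\asymp\varepsilon$.

Since $\ell^4\le n^2/d^2$,

$$(n\ell)^7\le\frac{n^9\ell^3}{d^2}=\frac{k^6d}{\varepsilon_n^{12}}.$$

So $\varepsilon\ge C(d/k)^{1/12}$ ensures $n\ell\le c_0k$. Moreover, $n/d\gtrsim(k/d)^{4/7}\varepsilon^{-8/7}$. Hence $d\le k/\log^4k$ and $\varepsilon\le c$ ensure $d\log^2n\le n$ and $\varepsilon_n\le1$. Both theorems apply. The lower bound extends to all smaller $n$ because samples can be discarded.

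For the integer upper bound, reduce modulo a prime in $(2k,4k]$. All errors lie in $(-k,k)$, so their entropies are unchanged. For a group of prime order, $\ell=\sqrt{n/d}$ in the range considered, and only the second term remains.

For the integer lower bound, use Appendix E with a prime in $(k/2,k]$, with $g=1$, and with intervals as blocks. Here $L<r$, so no label wraps around and the instances are valid integer problems. Reducing the learner's output modulo the prime cannot increase its error entropy, and it leaves $H(\xi)$ unchanged. The lower bound therefore transfers. ∎
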